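\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{main}{Main Theorem}
\newtheorem{keyLem}{Key-Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\Y}{\mathscr{Y}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Out}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dev}{dev}
\DeclareMathOperator{\dv}{div}

\begin{document}
\begin{center}
\textbf{\Large BOUNDARY OBSERVABILITY OF THE GRAIN\\ STRUCTURE IN PARABOLIC SYSTEMS\\ OF KWC TYPE WITH DYNAMIC\\[0.6ex] BOUNDARY CONDITIONS}
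\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.}
We study the Kobayashi--Warren--Carter system with a dynamic boundary condition for the orientation order $\eta$ and the homogeneous Dirichlet condition for the orientation angle $\theta$. The dimension $N$ is arbitrary, and the singular case $\eps=0$ is included. We assume that the coefficients are known, the viscosity is positive, the mobility is independent of $\eta$, the nonlinearities are globally Lipschitz, and the convex weight $\alpha$ has a single minimum point. The only input is the temperature on an open patch of the boundary, unrestricted in size and sign. The only output is $\eta$ on the same patch. We prove that, for every patch and every time interval, the input--output map determines the initial state up to the unavoidable symmetry $\theta\mapsto-\theta$. When $N\ge2$, one almost non-destructive experiment achieves any prescribed accuracy. More precisely, for each bounded set of initial states and each tolerance, there is one input whose output determines the state within that tolerance, up to the sign, and which changes the evolution of $\theta$ by at most that tolerance in $L^2$. The proof shows that, for $N\ge2$, a boundary patch can approximately replace both the control and the observation of $\eta$ in the whole body.

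\medskip
\noindent{\small AMS Subject Classification: 35K59, 35K61, 35R30, 74N05, 93B07.\\
Keywords: KWC system, dynamic boundary condition, observability, singular diffusion, Runge approximation.}

\section*{Introduction}

Let $0<T<\infty$, and let $\Omega\subset\mathbb R^N$ be a bounded connected open set with smooth boundary $\Gamma$ and outer normal $n_\Gamma$. When $N=1$, we take $\Omega=(0,1)$. Let $\Gamma_0$ be a nonempty relatively open subset of $\Gamma$; for $N=1$ it may be a single endpoint. We put $Q:=(0,T)\times\Omega$, $\Sigma:=(0,T)\times\Gamma$ and $\Sigma_0:=(0,T)\times\Gamma_0$.

For $\eps\ge0$, let $f_\eps(\xi):=\sqrt{\eps^2+|\xi|^2}$. Our state-system is
\[
(\mathrm S)_\eps\quad
\begin{cases}
\partial_t\eta-\Delta\eta+g(\eta)+\alpha'(\eta)f_\eps(\nabla\theta)=u&\text{in }Q,\\
\partial_t\eta_\Gamma+\nabla\eta\cdot n_\Gamma=u_\Gamma,\qquad \eta|_\Gamma=\eta_\Gamma&\text{on }\Sigma,\\
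\alpha_0(t,x)\partial_t\theta-\dv\bigl(\alpha(\eta)\,\partial f_\eps(\nabla\theta)+\nu^2\nabla\theta\bigr)\ni0&\text{in }Q,\\
\theta=0&\text{on }\Sigma,\\
\eta(0)=\eta_0,\quad\eta_\Gamma(0)=\eta_0|_\Gamma,\quad\theta(0)=\theta_0.
\end{cases}
\]
It comes from the model of grain boundary motion of Kobayashi, Warren and Carter \cite{KWC}. Grains are the regions where $\theta$ is constant, and $u$, $u_\Gamma$ represent the interior and boundary temperatures. We consider the following observation problem.

\begin{description}
\item[\textmd{(OB)$_\eps$}] Let $u=0$, and let $u_\Gamma=h$ be an \emph{input} supported in $\Sigma_0$. Determine $[\eta_0,\theta_0]$ from the \emph{output} $\eta|_{\Sigma_0}$.
\end{description}

For $N=1$, (S)$_\eps$ is the system of Kubota, Nakayashiki and Shirakawa \cite{KNS}, without forcing in the equation for $\theta$. They proved the existence of optimal controls and derived necessary conditions. Related control problems are treated in \cite{AKSY1,AKSY2,AMS}, and dynamic boundary conditions also appear in \cite{NS}. To compute an optimal control as in \cite{KNS}, one must know the initial grain structure. To apply it, one must in general prescribe the temperature inside the body. The formulation of \cite{KNS} also contains two quantities that are accessible from outside, namely the control $u_\Gamma$ and the state $\eta_\Gamma$. This leads to two issues:
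\begin{itemize}
\item[$\sharp\,1)$] whether these boundary quantities reveal the grain structure;
\item[$\sharp\,2)$] whether the boundary temperature can do the work of the interior one.
\end{itemize}

We know of no earlier result on $\sharp\,1)$ for a KWC system. Inverse boundary problems for nonlinear parabolic equations are usually solved by linearization \cite{Isa,CK}. In particular, Feizmohammadi, Kian and Uhlmann \cite{FKU} recover an analytic nonlinearity in a scalar equation from any boundary patch. For linear systems, Carleman estimates allow the use of interior measurements of one component \cite{CGR}. These methods do not apply directly to (OB)$_0$. The system is not smooth, $\theta$ is neither controlled nor observed, and its equation has no unique continuation property because of the facets. Moreover, $\theta$ acts on $\eta$ only through $|\nabla\theta|$. As for $\sharp\,2)$, approximate controllability of a scalar semilinear heat equation is classical \cite{FPZ}. The difficulty here is that the large intermediate values of $\eta$ created by such controls can erase the grains.

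Our results hold for every $\eps\ge0$ and $\nu>0$, under the structural assumptions of \cite{KNS} and the additional condition $\alpha'(r)\neq0$ for $r\ne0$. No bound is imposed on the inputs.

\begin{description}
\item[Main Theorem 1 ($N=1$).] The responses to countably many step inputs at one endpoint determine $\eta_0$, and determine $\theta_0$ up to one global sign.
\item[Main Theorem 2 ($N\ge2$).] For any forcing $[u,u_\Gamma]$ and any bounded set of initial states, one input on $\Gamma_0$ does both of the following with arbitrary accuracy.
\item[~~(II-A) (Control)] It reproduces the trajectory of $\theta$ and the final value of $\eta$ generated by $[u,u_\Gamma]$.
\item[~~(II-B) (Observation)] Its output determines, on all of $Q$, the function $\eta$ generated by $[u,u_\Gamma]$.
\item[Main Theorem 3 ($N\ge2$).] The problem (OB)$_\eps$ is solved in two forms.
\item[~~(III-A) (One experiment)] On a bounded set of initial states, one input determines $[\eta_0,\pm\theta_0]$ to a prescribed accuracy in $L^2$, and disturbs $\theta$ arbitrarily little in $L^2$.
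\item[~~(III-B) (Exact determination)] The input--output map determines $\eta_0$, and determines $\theta_0$ up to one global sign.
\end{description}

Three mechanisms are used. First, $\theta$ is almost flat wherever $\eta$ is very large. There the coupling disappears and scalar unique continuation applies. Second, when $N\ge2$, the large values of $\eta$ can be confined to a thin connected network and to short time intervals, so that they hardly damage $\theta$. Third, a short pulse of $\eta$ on a connected set replaces $\theta$ there by its mean value. The resulting loss of $L^2$-norm can be read from $\eta$. It is the variance of $\theta$ on that set, and these variances determine $\theta$ up to sign.

Our approximation theorem combines the Runge property of the heat equation (cf.\ \cite{Jon}) with the fixed point strategy of \cite{FPZ}. The use of solutions that are large only on thin or prescribed sets is related to the probe method \cite{Ike} and to localized potentials \cite{Geb}. The question of a single distinguishing input goes back to finite-dimensional control theory \cite{Sus}.

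Sections 1 and 2 contain notation and auxiliary results. The Main Theorems are stated in Section 3 and proved in Sections 4--6. The appendix, Section 7, proves the auxiliary results.

\section{Preliminaries}

\noindent\underline{\textbf{\textit{Function spaces.}}}
We write $|\cdot|_X$ for the norm of a space $X$, and $|E|$, $\one_E$ for the measure and the characteristic function of a set $E$. Let
\begin{gather*}
H:=L^2(\Omega),\quad V:=H^1(\Omega),\quad V_0:=H_0^1(\Omega),\quad \X:=H\times L^2(\Gamma),\\
\W:=\{[w,w|_\Gamma]\mid w\in V\},\quad \mathfrak X:=L^2(0,T;\X),\quad\U:=L^2(\Sigma_0),\\
\Y:=W^{1,2}(0,T;\X)\cap L^\infty(0,T;\W).
\end{gather*}
An element of $\W$ is denoted by its first component. Forcings are written as pairs $\bm u=[u,u_\Gamma]\in\mathfrak X$. An input $h\in\U$ is extended by zero and identified with $[0,h]$. We abbreviate $C([0,T];X)$ to $C(X)$.

The embeddings $\W\subset\X$ and $\Y\subset C(\X)$ are compact. Let $\A$ be the nonnegative selfadjoint operator in $\X$ associated with the form $\int_\Omega\nabla w\cdot\nabla\varphi\,dx$ on $\W$. It has compact resolvent. For $\X$-valued functions of time we put
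\[
\tn{w}:=|w|_{L^2(Q)}+|w(T)|_\X,
\]
where the first term involves only the interior component. With $\mu:=1/(2N+2)$, the embedding $V_0\subset L^{2+2/N}(\Omega)$ gives
\begin{equation}\label{sob}
|\one_E\psi|_H\le C|E|^\mu|\psi|_{V_0}\quad\text{for }\psi\in V_0\text{ and measurable }E\subset\Omega.
\end{equation}

\noindent\underline{\textbf{\textit{Initial states.}}}
For $R>0$, let
\[
\B_R:=\{d=[\eta_0,\theta_0]\in\W\times V_0\mid |\eta_0|_V+|\theta_0|_{V_0}\le R\}.
\]
We give $\B_R$ the topology of $\X\times H$, in which it is compact. The distance modulo the sign of $\theta$ is
\[
\dist(d_1,d_2):=|\eta_{0,1}-\eta_{0,2}|_\X+\min_\pm|\theta_{0,1}\pm\theta_{0,2}|_H.
\]

\noindent\underline{\textbf{\textit{Thin connected sets.}}}
We call $G\subset\Omega$ \emph{admissible} if it is open and connected, $|\partial G|=0$, and $G$ contains the intersection of $\Omega$ with a ball centered at a point of $\Gamma_0$. The set $\Omega$ itself is admissible. The condition $N\ge2$ enters our proofs only through the next lemma.

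\begin{lemma}\label{geo}
Let $N\ge2$.
\begin{itemize}
\item[(i)] If $E\Subset\Omega$ is a nonempty finite union of open boxes, there are connected open sets $B$ with $E\subset B\Subset\Omega$, $|\partial B|=0$, and $|B\setminus E|$ arbitrarily small.
\item[(ii)] If $G$ is admissible and $0<\kappa<1$, there are admissible sets $G_l\subset G$ such that $\one_{G_l}\to\kappa\one_G$ weakly-$*$ in $L^\infty(\Omega)$.
\end{itemize}
\end{lemma}
\begin{proof}
Finitely many points of a connected open set can be joined inside it by polygonal arcs. As $N\ge2$, thin neighborhoods of these arcs have arbitrarily small measure. This proves (i).

For (ii), take the cubes of a grid of side $1/l$ whose closures lie in $G$, and shrink each concentrically to the fraction $\kappa$ of its volume. Add the intersection of $\Omega$ with a small ball centered at the given point of $\Gamma_0$. Join all pieces inside $G$ as above, keeping the total added measure below $1/l$.
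\end{proof}

\section{Auxiliary results}

\subsection{Known results}

\begin{proposition}[{\cite[Lemma 8.1]{AKSY1}, \cite[Proposition 1]{KNS}}]\label{abs}
Let $X$ be a Hilbert space. Let $\A_0:[0,T]\to\mathscr L(X)$ be Lipschitz, with selfadjoint and uniformly positive definite values. Let $\mathcal G:X\to X$ be Lipschitz and have a $C^1$-potential. Let $\Psi:X\to[0,\infty]$ be proper, lower semicontinuous and convex, with compact sublevel sets. For $w_0\in D(\Psi)$ and $F\in L^2(0,T;X)$, the problem
\[
\A_0w'+\partial\Psi(w)+\mathcal G(w)\ni F,\qquad w(0)=w_0,
\]
has a unique solution $w\in W^{1,2}(0,T;X)$ with $\Psi(w)\in L^\infty(0,T)$.
\end{proposition}

\begin{proposition}[Unique continuation]\label{uc}
Let $I$ be an open interval, and let $D\subset\mathbb R^N$ be open and connected. Suppose that one of the following holds in $I\times D$.
\begin{itemize}
\item[(i)] {\rm(\cite{SS})} $w\in L^2_{\rm loc}(I;H^1_{\rm loc}(D))$ solves $\partial_tw-\Delta w+cw=0$, with $c$ locally bounded.
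\item[(ii)] {\rm(\cite{EFV})} $N=1$; $w$, $\partial_tw$, $\partial_xw$, $\partial_x^2w$ are continuous; and, locally, $|\partial_tw-\partial_x(k\partial_xw)|\le C(|w|+|\partial_xw|)$, where $k>0$ and $|k(t,x)-k(s,y)|\le C(|x-y|+|t-s|^{1/2})$.
\end{itemize}
If $w=0$ on $I\times D'$ for a nonempty open set $D'\subset D$, then $w=0$ on $I\times D$.
\end{proposition}

\subsection{The heat equation with dynamic boundary condition}

For $c\in L^\infty(Q)$ and $\bm u\in\mathfrak X$, consider
\begin{equation}\label{lin}
\partial_tw+\A w+[cw,0]=\bm u,\qquad w(0)=w_0\in\W.
\end{equation}
Testing with $w$ and $\partial_tw$, and using the compactness of $\Y\subset C(\X)$, one obtains two standard facts.
\begin{description}
\item[(Fact 1)] The unique solution satisfies $|w|_\Y\le C(|w_0|_V+|\bm u|_{\mathfrak X})$, where $C$ depends on $c$ only through a bound for $|c|_{L^\infty(Q)}$.
\item[(Fact 2)] If $c$, $\bm u$, $w_0$ converge weakly-$*$ in $L^\infty(Q)$, weakly in $\mathfrak X$ and weakly in $\W$, respectively, then the solutions converge in $C(\X)$ to the solution for the limit data.
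\end{description}

Let $g\in C^1(\mathbb R)$ be Lipschitz. We denote by $y(\bm u),z(\bm u)\in\Y$ the solutions of
\[
\partial_ty+\A y+[g(y),0]=\bm u,\qquad\partial_tz+\A z=\bm u,\qquad y(0)=z(0)=0.
\]
The difference of two functions $y(\bm u)$ solves \eqref{lin} with $|c|\le|g'|_{L^\infty}$. Hence $y:\mathfrak X\to\Y$ is Lipschitz, and it maps weakly convergent sequences to sequences that converge in $C(\X)$. Gronwall's lemma, applied to the equation for $y-z$, also gives
\begin{equation}\label{yz}
\tn{y(\bm u)-y(\tilde{\bm u})}\le C\tn{z(\bm u)-z(\tilde{\bm u})}.
\end{equation}

The following three results are proved in Section 7.

\begin{lemma}\label{buc}
Let $G$ be admissible, let $I\subset(0,T)$ be an open interval, and let $c\in L^\infty(Q)$, $F\in L^2(Q)$. Let $w\in L^2(0,T;\W)$ be a weak solution of $\pm\partial_tw+\A w+[cw,0]=[F,0]$. If $F=0$ on $I\times G$ and $w|_\Gamma=0$ on $I\times\Gamma_0$, then $w=0$ on $I\times G$.
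\end{lemma}

\begin{lemma}\label{imp}
For $s\in(0,T)$ and $q\in H$, let $z_{s,q}(t):=e^{-(t-s)\A}[q,0]$ for $t>s$, and $z_{s,q}(t):=0$ otherwise. The following hold with respect to $\tn{\cdot}$.
\begin{itemize}
\item[(i)] Each $z(\bm u)$ is a limit of finite sums $\sum_iz_{t_i,q_i}$.
\item[(ii)] If $q_l\to q$ weakly in $H$, then $z_{s,q_l}\to z_{s,q}$.
\item[(iii)] $z([\tau^{-1}\one_{(s,s+\tau)}q,0])\to z_{s,q}$ as $\tau\downarrow0$.
\end{itemize}
\end{lemma}

\begin{theorem}\label{runge}
Let $N\ge2$ and $Z=I\times G$, where $G$ is admissible and $I\subset(0,T)$ is a finite union of open intervals. Let $q\in L^2(Q)$ vanish outside $Z$, and put $y:=y([q,0])$. Then there are inputs $h_k\in\U$ such that
\[
|y(h_k)-y|_{L^2(Q\setminus Z)}+|y(h_k)(T)-y(T)|_\X\to0
\]
and $y(h_k)\to+\infty$ in measure on $Z$.
\end{theorem}

\section{Main Theorems}

The following assumptions are in force from now on.
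\begin{itemize}
\item[(A0)] The constants $\nu>0$ and $\eps\ge0$ are fixed.
\item[(A1)] $\alpha_0\in W^{1,\infty}(Q)$. The function $\alpha\in C^2(\mathbb R)$ is convex, $\alpha'(0)=0$, and both $\alpha$ and $\alpha\alpha'$ are Lipschitz. Moreover, $\alpha_0\ge\delta_*$ and $\alpha\ge\delta_*$ for some $\delta_*>0$.
\item[(A2)] $g\in C^1(\mathbb R)$ is Lipschitz.
\item[(A3)] $\alpha'(r)\ne0$ for $r\ne0$.
\end{itemize}
Only (A3) goes beyond \cite{KNS}. Some such condition is necessary, since $\theta$ does not affect $\eta$ when $\alpha$ is constant. An example is $\alpha(r)=\sqrt{1+r^2}$. The assumptions imply that $\alpha'$ is bounded and Lipschitz, and that $\alpha(r)\ge c_*r$ for $r\geq0$, with some $c_*>0$.

A \emph{solution} of (S)$_\eps$, for $d=[\eta_0,\theta_0]\in\W\times V_0$ and $\bm u\in\mathfrak X$, is a pair
\[
\eta\in\Y,\qquad\theta\in W^{1,2}(0,T;H)\cap L^\infty(0,T;V_0),
\]
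with initial value $d$, such that
\begin{gather}
\partial_t\eta+\A\eta+[g(\eta)+\alpha'(\eta)f_\eps(\nabla\theta),0]=\bm u,\label{eta}\\
\alpha_0\partial_t\theta=\dv\sigma,\qquad\sigma:=\alpha(\eta)\omega+\nu^2\nabla\theta,\label{theta}
\end{gather}
for a measurable field $\omega\in\partial f_\eps(\nabla\theta)$. Note that $|\omega|\le1$. By Lemma \ref{basic} below there is a unique solution, which we denote by $[\eta(d,\bm u),\theta(d,\bm u)]$. The output is
\[
\Out(d,h):=\eta(d,h)|_{\Sigma_0}\in\U.
\]
We compare the effects of two forcings by
\[
\dev_d(\bm u,\tilde{\bm u}):=|\theta(d,\bm u)-\theta(d,\tilde{\bm u})|_{C(H)}+|\eta(d,\bm u)(T)-\eta(d,\tilde{\bm u})(T)|_\X.
\]

\begin{main}
Let $N=1$ and $d_1,d_2\in\W\times V_0$. The following are equivalent.
\begin{itemize}
\item[(a)] $\Out(d_1,h)=\Out(d_2,h)$ for all $h\in\U$.
\item[(b)] $\Out(d_1,h)=\Out(d_2,h)$ for all $h=1+k\one_{(s,T)}$ with $k\in\mathbb N$ and $s\in\mathbb Q\cap(0,T)$.
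\item[(c)] $\eta_{0,1}=\eta_{0,2}$, and either $\theta_{0,1}=\theta_{0,2}$ or $\theta_{0,1}=-\theta_{0,2}$.
\end{itemize}
\end{main}

\begin{main}
Let $N\ge2$, $R>0$, $\delta>0$ and $\bm u\in\mathfrak X$. There are an input $h\in\U$ and a constant $\gamma>0$ with both of the following properties.
\begin{itemize}
\item[(II-A)] $\dev_d(h,\bm u)\le\delta$ for all $d\in\B_R$.
\item[(II-B)] If $d_1,d_2\in\B_R$ and $|\Out(d_1,h)-\Out(d_2,h)|_\U\le\gamma$, then
\[
|\eta(d_1,\bm u)-\eta(d_2,\bm u)|_{C(H)}\le\delta.
\]
\end{itemize}
\end{main}

\begin{main}
Let $N\ge2$.
\begin{itemize}
\item[(III-A)] For all $R>0$ and $\delta>0$, there are $h\in\U$ and $\gamma>0$ such that $\dev_d(h,0)\le\delta$ for all $d\in\B_R$, and such that, for all $d_1,d_2\in\B_R$,
\[
|\Out(d_1,h)-\Out(d_2,h)|_\U\le\gamma\quad\Longrightarrow\quad\dist(d_1,d_2)<\delta.
\]
\item[(III-B)] Let $d_1,d_2\in\W\times V_0$. Then $\Out(d_1,h)=\Out(d_2,h)$ for all $h\in\U$ if and only if $\eta_{0,1}=\eta_{0,2}$, and either $\theta_{0,1}=\theta_{0,2}$ or $\theta_{0,1}=-\theta_{0,2}$.
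\end{itemize}
\end{main}

\begin{remark}
Let $N\ge2$ and $\theta_{\rm ad}\in L^2(Q)$. By (II-A), the tracking term $\int_0^T|\theta-\theta_{\rm ad}|_H^2\,dt$ used in \cite{KNS} has the same infimum over inputs on $\Gamma_0$ as over all interior and boundary temperatures.
\end{remark}

\begin{remark}
The inputs in Main Theorems 2 and 3 do not depend on the unknown state in $\B_R$. They are obtained by duality and compactness, and we prove no estimate for their size or for the noise level $\gamma$. For $N=1$, we do not claim that one experiment suffices.
\end{remark}

\section{Proof of Main Theorem 1}

The first two lemmas hold for every $N$. The essential point is that their constants do not depend on the forcing. We write
\[
\|\psi\|_t^2:=\int_\Omega\alpha_0(t)\psi^2\,dx,\qquad\rho(d,\bm u):=\eta(d,\bm u)-y(\bm u).
\]

\begin{lemma}\label{basic}
The system {\rm(S)}$_\eps$ has a unique solution, and it satisfies
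\begin{equation}\label{en}
\frac{d}{dt}\|\theta\|_t^2+2\int_\Omega\Bigl(\alpha(\eta)\frac{|\nabla\theta|^2}{f_\eps(\nabla\theta)}+\nu^2|\nabla\theta|^2\Bigr)dx=\int_\Omega\partial_t\alpha_0\,\theta^2\,dx,
\end{equation}
with the convention $0/0:=0$. For each $R$ there is $C$ such that, for all $d\in\B_R$, $\bm u\in\mathfrak X$ and $M\ge0$,
\begin{gather}
|\theta|_{C(H)}^2+\int_Q\Bigl(|\nabla\theta|^2+\alpha(\eta)\bigl(f_\eps(\nabla\theta)-\eps\bigr)\Bigr)dx\,dt\le C,\label{b1}\\
\bigl|(|\theta|-M)^+\bigr|_{C(H)}\le C\bigl|(|\theta_0|-M)^+\bigr|_H,\label{b2}\\
|\rho(d,\bm u)|_\Y\le C.\label{b3}
\end{gather}
Let $[\tilde\eta,\tilde\theta]$ be a second solution, with forcing $\tilde{\bm u}$ and $\tilde\rho:=\tilde\eta-y(\tilde{\bm u})$. Put $e:=y(\bm u)-y(\tilde{\bm u})$ and $\mathcal E(t):=|(\rho-\tilde\rho)(t)|_\X^2+\|(\theta-\tilde\theta)(t)\|_t^2$. Then
\begin{equation}\label{stab}
\mathcal E'\le C\mathcal E+C\int_\Omega\Bigl(e^2+\min\{1,e^2\}f_\eps(\nabla\tilde\theta)^2\Bigr)dx\quad\text{a.e. in }(0,T).
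\end{equation}
In particular, for a fixed forcing, $d\mapsto[\eta,\theta]$ is Lipschitz from the norm of $\X\times H$ to that of $C(\X\times H)$.
\end{lemma}

\begin{proof}
For existence we use the reformulation of \cite{KNS}. Apply Proposition \ref{abs} in $\X\times H$, where $\A_0(t)$ multiplies the last component by $\alpha_0(t)$, and
\begin{gather*}
\Psi(\eta,\theta):=\frac12|\eta|_V^2+\frac12\int_\Omega\bigl(\nu f_\eps(\nabla\theta)+\nu^{-1}\alpha(\eta)\bigr)^2dx,\qquad D(\Psi):=\W\times V_0,\\
\mathcal G(\eta,\theta):=[g(\eta)-\eta-\nu^{-2}\alpha(\eta)\alpha'(\eta),0,0].
\end{gather*}
The hypotheses hold in every dimension. Variations in $\eta$ give \eqref{eta}. Variations in $\theta$ give \eqref{theta} by the sum and chain rules for subdifferentials, because $\xi\mapsto\int_Q\alpha(\eta)f_\eps(\xi)$ is continuous on $L^2(Q)^N$.

Testing \eqref{theta} with $\theta$ gives \eqref{en}. Since $|\xi|^2/f_\eps(\xi)\ge f_\eps(\xi)-\eps$, Gronwall's lemma gives \eqref{b1}. Testing with $(|\theta|-M)^+\operatorname{sgn}\theta$ gives \eqref{b2}. The function $\rho$ solves \eqref{lin} with $|c|\le|g'|_{L^\infty}$, initial value $\eta_0$ and forcing $[-\alpha'(\eta)f_\eps(\nabla\theta),0]$. So \eqref{b3} follows from \eqref{b1} and (Fact 1).

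Put $w:=\rho-\tilde\rho$ and $\varphi:=\theta-\tilde\theta$, so that $\eta-\tilde\eta=e+w$. The monotonicity of $\partial f_\eps$ yields
\begin{equation}\label{mono}
(\sigma-\tilde\sigma)\cdot\nabla\varphi\ge\nu^2|\nabla\varphi|^2-|\alpha'|_{L^\infty}|\eta-\tilde\eta||\nabla\varphi|.
\end{equation}
With $f:=f_\eps(\nabla\theta)$ and $\tilde f:=f_\eps(\nabla\tilde\theta)$, we have
\begin{align*}
\alpha'(\eta)f-\alpha'(\tilde\eta)\tilde f={}&\alpha'(\eta)(f-\tilde f)+\bigl(\alpha'(\tilde\eta+e+w)-\alpha'(\tilde\eta+e)\bigr)\tilde f\\
&+\bigl(\alpha'(\tilde\eta+e)-\alpha'(\tilde\eta)\bigr)\tilde f.
\end{align*}
The first term is bounded by $C|\nabla\varphi|$, the second has the sign of $w$, and the third is bounded by $C\min\{1,|e|\}\tilde f$. The terms containing $g$ in the equation for $w$ are bounded by $C(|w|+|e|)$. Testing the two difference equations with $w$ and $\varphi$, and using Young's inequality, we get \eqref{stab}. The case $e=0$ gives uniqueness and Lipschitz dependence.
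\end{proof}

\begin{keyLem}\label{key}
Let $G$ be admissible, let $I\subset(0,T)$ be an open interval, and let $h_k\in\U$ satisfy $y(h_k)\to+\infty$ in measure on $I\times G$. For all $R,\delta>0$, there are $k_0$ and $\gamma>0$ with the following property. If $k\ge k_0$, $d_1,d_2\in\B_R$ and $|\Out(d_1,h_k)-\Out(d_2,h_k)|_\U\le\gamma$, then
\[
\max_{t\in\overline I}|\eta(d_1,h_k)(t)-\eta(d_2,h_k)(t)|_{L^2(G)}\le\delta.
\]
\end{keyLem}

\begin{proof}
Otherwise, along a subsequence, there are pairs of solutions $[\eta_{j,k},\theta_{j,k}]$, $j=1,2$, that violate the conclusion while the difference of their outputs tends to zero. The function $w_k:=\eta_{1,k}-\eta_{2,k}$ solves \eqref{lin} with forcing $[F_k,0]$ and potential $c_k$. Here $c_k$ is a difference quotient of the Lipschitz function $g+\eps\alpha'$, and
\[
F_k:=\alpha'(\eta_{2,k})\bigl(f_\eps(\nabla\theta_{2,k})-\eps\bigr)-\alpha'(\eta_{1,k})\bigl(f_\eps(\nabla\theta_{1,k})-\eps\bigr).
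\]
By \eqref{b1}, $F_k$ is bounded in $L^2(Q)$. By \eqref{b3}, $\eta_{j,k}\to+\infty$ in measure on $Z:=I\times G$. For each $M>0$, \eqref{b1} gives
\[
\int_Z\bigl(f_\eps(\nabla\theta_{j,k})-\eps\bigr)\le\frac CM+C\bigl|Z\cap\{\alpha(\eta_{j,k})\le M\}\bigr|^{1/2}.
\]
Hence $F_k\to0$ in $L^1(Z)$.

By (Fact 2), a subsequence of $w_k$ converges in $C(\X)$ to a solution $w$ of \eqref{lin} with forcing $[F,0]$, where $F=0$ on $Z$. Also $w|_\Gamma=0$ on $\Sigma_0$. Lemma \ref{buc} and continuity in time give $w(t)=0$ on $G$ for all $t\in\overline I$. This is a contradiction.
\end{proof}

\paragraph{Proof of Main Theorem 1.}
If $[\eta,\theta]$ is a solution, so is $[\eta,-\theta]$. Hence (c) implies (a), and clearly (a) implies (b). Assume (b), and let $[\eta_j,\theta_j]$ be the solution for $d_j$ and the constant input $1$.

\medskip\noindent\emph{Step 1: $\eta_1=\eta_2$.}
Fix a rational $s\in(0,T)$, and let $h_k:=1+k\one_{(s,T)}$. The function $y(h_k)/k$ solves \eqref{lin} with $|c|\le|g'|_{L^\infty}$, zero initial value and forcing $[-g(0)/k,h_k/k]$. By (Fact 2), every subsequence has a further subsequence converging in $C(\X)$ to a solution $\zeta$ of \eqref{lin} with $\zeta(0)=0$ and forcing $[0,\one_{(s,T)\times\Gamma_0}]$.

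Testing with the negative part of $\zeta$ shows that $\zeta\ge0$. If $\zeta(t,x)=0$ at a point of $(s,T)\times\Omega$, the parabolic Harnack inequality \cite{AS} gives $\zeta=0$ on $(0,t)\times\Omega$. This contradicts the nonzero boundary forcing. Therefore $y(h_k)\to+\infty$ in measure on $(s,T)\times\Omega$.

We have $\eta(d_j,h_k)(s)=\eta_j(s)$ for all $k$. So Key-Lemma \ref{key} with $G=\Omega$ gives $\eta_1(s)=\eta_2(s)$. By continuity, $\eta_1=\eta_2=:\eta$.

\medskip\noindent\emph{Step 2: regularity of $\theta=\theta_j$.}
Let $\varphi(t):=\theta(t+r)-\theta(t)$ with $r>0$. Subtracting the equations \eqref{theta} at the two times and arguing as in \eqref{mono}, we get
\[
\frac d{dt}\|\varphi\|_t^2+\nu^2|\partial_x\varphi|_H^2\le C\bigl(|\varphi|_H^2+|\eta(t+r)-\eta(t)|_H^2+r^2|\partial_t\theta(t+r)|_H^2\bigr).
\]
Multiply by $t/r^2$, integrate, and let $r\downarrow0$. For every $s>0$ this yields
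\[
\partial_t\theta\in L^\infty(s,T;H)\cap L^2(s,T;V_0).
\]
Hence $\sigma\in L^\infty(s,T;V)$. By \eqref{theta}, $\partial_x\theta$ is a Lipschitz function of $[\sigma,\alpha(\eta)]$. It follows that
\[
\partial_x\theta\in L^\infty(s,T;V)\cap W^{1,2}(s,T;H).
\]
In particular, $\partial_x\theta$ is locally H\"older continuous in $Q$.

\medskip\noindent\emph{Step 3: $|\partial_x\theta_1|=|\partial_x\theta_2|$ in $Q$.}
Suppose that these continuous functions differ on an open rectangle $I\times J$. Subtracting the equations \eqref{eta} and using (A3), we find $\eta=0$ there. Then \eqref{eta} forces $g(0)=0$. Consequently $\eta$ solves $\partial_t\eta-\partial_x^2\eta+c\eta=0$ in $Q$, with $c$ locally bounded. Proposition \ref{uc}\,(i) gives $\eta=0$ on $I\times\Omega$. This is impossible, because the input equals $1$.

We put $\varphi:=\theta_1-\theta_2$ and $\psi:=\theta_1+\theta_2$, so that $\partial_x\varphi\,\partial_x\psi=0$. By continuity at $t=0$, it remains to find arbitrarily small $t>0$ with $\varphi(t)=0$ or $\psi(t)=0$.

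\medskip\noindent\emph{Step 4: the case $\eps=0$.}
Let $S:=\sigma_1-\sigma_2$. By Step 2, almost every $t$ has the following properties:
\begin{itemize}
\item $\sigma_1(t)$, $\sigma_2(t)$ and $\partial_t\varphi(t)$ belong to $V$, and $\partial_xS=\alpha_0\partial_t\varphi$;
\item $\partial_x\partial_t\varphi(t)=0$ a.e.\ on $\{\partial_x\varphi(t)=0\}$.
\end{itemize}
Fix such a $t$. Suppose that the disjoint open sets $O_+:=\{\partial_x\psi(t)\neq0\}$ and $O_-:=\{\partial_x\varphi(t)\ne0\}$ are both nonempty.

On $O_+$ the slopes of $\theta_1$ and $\theta_2$ are equal and nonzero. Thus $S=0$, and hence $\partial_t\varphi=0$, on $O_+$. On $O_-$ the slopes are opposite and nonzero, so $|S|\ge2\delta_*$ on $\overline{O_-}$.

Let $J$ be a component of $\Omega\setminus\overline{O_-}$ that meets $O_+$. On $J$ we have $\partial_x\varphi=0$, so $\partial_t\varphi$ is constant there, and this constant is zero. Therefore $S=0$ on $\overline J$. But an endpoint of $J$ lies in $\overline{O_-}$, which is a contradiction. By the Dirichlet condition, $\varphi(t)=0$ or $\psi(t)=0$.

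\medskip\noindent\emph{Step 5: the case $\eps>0$.}
We use the interior Schauder theory \cite{LSU}. By Step 2, the right-hand side of the heat equation for $\eta$ is locally H\"older continuous, so $\eta$ is classical. The same theory then applies to
\[
\alpha_0\partial_t\theta_j=\bigl(\alpha(\eta)f_\eps''(\partial_x\theta_j)+\nu^2\bigr)\partial_x^2\theta_j+\partial_x(\alpha(\eta))f_\eps'(\partial_x\theta_j).
\]
Thus $\theta_j$ is classical, and $k:=\alpha(\eta)/f_\eps(\partial_x\theta_j)+\nu^2$ is locally Lipschitz in $x$ and locally $\frac12$-H\"older in $t$. By Step 3, $k$ does not depend on $j$. So both $\varphi$ and $\psi$ solve $\alpha_0\partial_tw=\partial_x(k\partial_xw)$.

Every strip $(0,s)\times\Omega$ contains a rectangle $I\times J$ on which $\partial_x\varphi$ or $\partial_x\psi$ vanishes identically. By the equation, the corresponding function is constant on $I\times J$. Subtract this constant and apply Proposition \ref{uc}\,(ii) with the coefficient $k/\alpha_0$. The function is then constant on $I\times\Omega$, and it vanishes by the Dirichlet condition. \qed

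\section{Proof of Main Theorem 2}

We first estimate the change of $\theta$ during a short time in which nothing is known about $\eta$ on a set $G$.

\begin{lemma}\label{short}
Let $G\subset\Omega$ be measurable. Let $0\le\chi\in W^{1,\infty}(\Omega)$ and $\psi\in V_0$ satisfy $\nabla\chi=0$ and $\chi\nabla\psi=0$ a.e.\ on $G$. For every solution with $d\in\B_R$, and all $0\le s<t\le T$,
\begin{align*}
\|\sqrt\chi(\theta(t)-\psi)\|_t^2&\le\|\sqrt\chi(\theta(s)-\psi)\|_s^2\\
&\quad+C\sqrt{t-s}\,|\chi|_{W^{1,\infty}}\bigl(1+|\psi|_{V_0}^2\bigr)\bigl(1+|\eta|_{L^2((s,t)\times(\Omega\setminus G))}\bigr),
\end{align*}
where $C$ is independent of $G$ and of the forcing.
\end{lemma}

\begin{proof}
Test \eqref{theta} with $2\chi(\theta-\psi)$. Since $\sigma\cdot\nabla\theta\ge0$,
\[
\frac d{dt}\|\sqrt\chi(\theta-\psi)\|_t^2\le\int_\Omega\partial_t\alpha_0\,\chi(\theta-\psi)^2+2\int_{\Omega\setminus G}\sigma\cdot\bigl(\chi\nabla\psi-(\theta-\psi)\nabla\chi\bigr).
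\]
Now use $|\sigma|\le C(1+|\eta|+|\nabla\theta|)$, the bound \eqref{b1}, and the Cauchy--Schwarz inequality in time.
\end{proof}

\paragraph{Construction of the inputs.}
Fix $R$ and $\bm u$. For each $n\in\mathbb N$ we make five choices, in the stated order. All the chosen objects depend on $n$, and none depends on $d\in\B_R$.

\begin{enumerate}
\item By Lemma \ref{imp}\,(i), choose $0<t_1<\dots<t_m<T$ and $q_i\in H$ with
\begin{equation}\label{c1}
\tn{z(\bm u)-\textstyle\sum_iz_{t_i,q_i}}<1/n.
\end{equation}
By adding terms with $q_i=0$, we arrange that each point of $[0,T]$ is within $1/n$ of some $t_i$.

\item Choose $\kappa\in(0,1)$ with $m\kappa^\mu\le1/n$.

\item By Lemmas \ref{geo}\,(ii) and \ref{imp}\,(ii), choose an admissible $G$ such that $|G|<2\kappa|\Omega|$, the inequality \eqref{c1} still holds with $\kappa^{-1}\one_Gq_i$ in place of $q_i$, and
\begin{equation}\label{c2}
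|w|_H^2\le\kappa^{-1}|w|_{L^2(G)}^2+n^{-1}|w|_V^2\quad\text{for all }w\in V.
\end{equation}
The last requirement can be met because $\{w^2\mid|w|_V\le1\}$ is relatively compact in $L^1(\Omega)$, and weak-$*$ convergence is uniform on compact sets. Since $|\partial G|=0$, we can also choose a Lipschitz function $\lambda:\Omega\to[0,1]$ with $\lambda=0$ on $G$ and $|\{\lambda\ne1\}|\le2\kappa|\Omega|$.

\item By Lemma \ref{imp}\,(iii), choose $\tau\in(0,1)$ so small that the intervals $I_i:=(t_i,t_i+\tau)$ are disjoint subsets of $(0,T)$, that
\[
m\bigl(1+|\lambda|_{W^{1,\infty}}\bigr)\tau^{1/4}\le1/n,
\]
and that $q:=(\kappa\tau)^{-1}\sum_i\one_{I_i\times G}\,q_i$ satisfies $\tn{z([q,0])-z(\bm u)}<1/n$. Put $I:=\bigcup_iI_i$ and $Z:=I\times G$.

\item Apply Theorem \ref{runge} to $q$, and apply Key-Lemma \ref{key} to the resulting sequence on each $I_i\times G$. Let $h_n$ be a sufficiently late term of this sequence. By \eqref{yz}, we can arrange that $e_n:=y(h_n)-y(\bm u)$ satisfies
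\begin{equation}\label{c3}
|e_n|_{L^2(Q\setminus Z)}+|e_n(T)|_\X\le C/n.
\end{equation}
We also obtain $\gamma_n>0$ such that, if $d_1,d_2\in\B_R$ and $|\Out(d_1,h_n)-\Out(d_2,h_n)|_\U\le\gamma_n$, then
\begin{equation}\label{c4}
|\eta(d_1,h_n)(t_i)-\eta(d_2,h_n)(t_i)|_{L^2(G)}^2\le\kappa/n,\qquad i=1,\dots,m.
\end{equation}
\end{enumerate}
We show that $h_n$ and $\gamma_n$ have the required properties for all large $n$.

\paragraph{Proof of Main Theorem 2 (II-A).}
We claim that
\begin{equation}\label{unif}
\sup_{d\in\B_R}\Bigl(|\rho(d,h_n)-\rho(d,\bm u)|_{C(\X)}+|\theta(d,h_n)-\theta(d,\bm u)|_{C(H)}\Bigr)\to0.
\end{equation}
By compactness of $\B_R$ and Lipschitz dependence on the data, it suffices to treat the following situation, along any subsequence. Let $d_n\to d$ in $\B_R$. Let $[\eta_n,\theta_n]$ be the solution for $d_n$ and $h_n$, and let $[\tilde\eta,\tilde\theta]$ be the solution for $d$ and $\bm u$. We must show that the corresponding function $\mathcal E_n$ of Lemma \ref{basic} tends to zero uniformly. Constants may now depend on $d$ and $\bm u$, but not on $n$.

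Outside $I$ we use \eqref{stab}, written as $\mathcal E_n'\le C\mathcal E_n+r_n$. By \eqref{c3} and dominated convergence,
\[
\int_{(0,T)\setminus I}r_n\,dt\to0.
\]

On $I_i$ we use Lemma \ref{short} with $\chi=1$ and $\psi:=\lambda\tilde\theta(t_i)$. By \eqref{b3} and \eqref{c3}, $\eta_n$ is bounded in $L^2(Q\setminus Z)$. Also $\tilde\theta(t)$ is bounded in $V_0$ for all $t$. Hence, for $t\in\overline{I_i}$,
\[
\|\theta_n(t)-\psi\|_t\le\|\theta_n(t_i)-\psi\|_{t_i}+C\bigl(1+|\lambda|_{W^{1,\infty}}\bigr)\tau^{1/4}.
\]
By \eqref{sob}, $|\psi-\tilde\theta(t_i)|_H\le C\kappa^\mu$. On $I_i$, the function $\tilde\theta$ varies by at most $C\sqrt\tau$ in $H$, and the two functions $\rho$ vary by at most $C\sqrt\tau$ in $\X$. Since $\mathcal E_n$ is uniformly bounded, the choices of $\kappa$ and $\tau$ give
\[
\mathcal E_n(t)\le\mathcal E_n(t_i)+\frac C{mn},\qquad t\in\overline{I_i}.
\]

We apply this estimate on the $m$ intervals $I_i$, and Gronwall's lemma on the remaining intervals. The result is
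\[
\max_{[0,T]}\mathcal E_n\le e^{CT}\Bigl(\mathcal E_n(0)+\int_{(0,T)\setminus I}r_n\,dt+\frac Cn\Bigr)\to0.
\]
This proves \eqref{unif}. As $\eta=\rho+y$ and $e_n(T)\to0$, (II-A) holds for all large $n$. \qed

\paragraph{Proof of Main Theorem 2 (II-B).}
Suppose that the outputs of $d_1,d_2\in\B_R$ for $h_n$ differ by at most $\gamma_n$. The function
\[
w:=\eta(d_1,h_n)-\eta(d_2,h_n)=\rho(d_1,h_n)-\rho(d_2,h_n)
\]
satisfies $|w|_\Y\le C$ by \eqref{b3}, uniformly in $d_1$, $d_2$ and $n$. By \eqref{c2} and \eqref{c4}, $|w(t_i)|_H^2\le C/n$ for all $i$. The times $t_i$ are $1/n$-dense, so $|w|_{C(H)}\le Cn^{-1/2}$.

By \eqref{unif}, the distance in $C(H)$ between $w$ and
\[
\rho(d_1,\bm u)-\rho(d_2,\bm u)=\eta(d_1,\bm u)-\eta(d_2,\bm u)
\]
tends to zero, uniformly in $d_1$ and $d_2$. Hence (II-B) holds for all large $n$. \qed

\section{Proof of Main Theorem 3}

In view of Main Theorem 2, we first design an experiment in which $\eta$ is forced and observed in all of $Q$.

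Let $a:=\alpha_0(0,\cdot)$. For $E\subset\Omega$ of positive measure, let $P_E$ be the projection onto the functions that are constant on $E$, orthogonal with respect to $\|\cdot\|_0$. We put
\[
\Var_E\psi:=\|\psi\|_0^2-\|P_E\psi\|_0^2=\int_Ea\psi^2-\frac{(\int_Ea\psi)^2}{\int_Ea}.
\]
For a list of sets $B_1,\dots,B_m$, we define
\[
\psi^{(0)}:=\psi,\qquad\psi^{(k)}:=P_{B_k}\psi^{(k-1)},\qquad v_k(\psi):=\|\psi^{(k-1)}\|_0^2-\|\psi^{(k)}\|_0^2.
\]

\begin{lemma}\label{sets}
Let $R,\delta>0$ and $0<\kappa<1$. There are connected open sets $B_1,\dots,B_m\Subset\Omega$, with $|\partial B_k|=0$ and $|\bigcup_kB_k|<2\kappa|\Omega|$, that have the following property. If $|\psi_1|_{V_0},|\psi_2|_{V_0}\le R$ and $v_k(\psi_1)=v_k(\psi_2)$ for all $k$, then $\min_\pm|\psi_1\pm\psi_2|_H<\delta$.
\end{lemma}

\begin{proof}
Let $\psi_1,\psi_2\in V_0$, and suppose first that $\Var_E\psi_1=\Var_E\psi_2$ for all finite unions $E\Subset\Omega$ of open cubes. We show that $\psi_1=\pm\psi_2$.

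Let $p_\pm$ be $\psi_1\pm\psi_2$ minus its mean value over $\Omega$ for the measure $a\,dx$, and put
\[
D(x,x'):=\bigl(p_+(x)-p_+(x')\bigr)\bigl(p_-(x)-p_-(x')\bigr).
\]
The identity
\[
2\Bigl(\int_Ea\Bigr)\Var_E\psi=\int_{E\times E}(\psi(x)-\psi(x'))^2a(x)a(x')\,dx\,dx'
\]
shows that $D(x,x')a(x)a(x')$ has zero integral over $E\times E$. As $D$ is symmetric, the integral over the product of two disjoint cubes is zero as well. Hence $D=0$ a.e.

Integrating against $a(x')\,dx'$, and then against $a(x)\,dx$, we get $p_+p_-=0$. Thus $p_+(x)p_-(x')+p_-(x)p_+(x')=0$. Multiplying by $p_+(x)p_-(x')$ gives $p_+(x)^2p_-(x')^2=0$. So $p_+=0$ or $p_-=0$. The only constant in $V_0$ is zero, and therefore $\psi_1=\pm\psi_2$.

Now let $\mathscr D$ be the set of pairs with $|\psi_j|_{V_0}\le R$ and $\min_\pm|\psi_1\pm\psi_2|_H\ge\delta$. It is compact in $H\times H$. By the above, there are finitely many unions of cubes $E_1,\dots,E_m\Subset\Omega$ such that
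\[
\inf_{\mathscr D}\max_k|\Var_{E_k}\psi_1-\Var_{E_k}\psi_2|>0.
\]
For $l\in\mathbb N$, let $A_k^l$ be the set of $x\in E_k$ such that the fractional part of $lx_1$ lies in $((k-1)\kappa/m,k\kappa/m)$. The sets $A_1^l,\dots,A_m^l$ are disjoint, and $\one_{A_k^l}\to(\kappa/m)\one_{E_k}$ weakly-$*$ as $l\to\infty$. Hence $\Var_{A_k^l}\to(\kappa/m)\Var_{E_k}$ uniformly on compact subsets of $H$.

Fix $l$ so large that the sets $A_k:=A_k^l$ have total measure less than $2\kappa|\Omega|$, and their variances still separate $\mathscr D$ with a positive margin. For the disjoint list $A_1,\dots,A_m$ we have $v_k=\Var_{A_k}$.

Finally, enlarge $A_k$ to $B_k$ by Lemma \ref{geo}\,(i). As $|B_k\setminus A_k|\to0$, the projections $P_{B_k}$ converge strongly to $P_{A_k}$. So the functions $v_k$ converge uniformly on compact sets, and a small enough enlargement has the stated properties.
\end{proof}

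\begin{lemma}\label{pulse}
Let $B_1,\dots,B_m\Subset\Omega$ be nonempty connected open sets with $|\partial B_k|=0$, and let $B:=\bigcup_kB_k$. There are $\tau_n\downarrow0$ and forcings $\bm u_n=[u_n,0]$, with $u_n\ne g(0)$ a.e.\ in $Q$, such that the following holds along any subsequence. If $d_n\to d=[\eta_0,\theta_0]$ in $\B_R$, then
\begin{gather}
\theta(d_n,\bm u_n)(k\tau_n)\to\theta_0^{(k)}\ \text{ in }H,\qquad k=0,\dots,m,\label{p1}\\
\limsup_{n\to\infty}\dev_{d_n}(\bm u_n,0)\le C_R|B|^\mu.\label{p2}
\end{gather}
The constant $C_R$ does not depend on the list of sets.
\end{lemma}

\begin{proof}
Choose $0\le\zeta_k\in C_c^\infty(\Omega)$ with $\{\zeta_k>0\}=B_k$, and $0\le\beta\in C_c^\infty(0,1)$ with $\beta=1$ on $[\frac13,\frac23]$. Put $\tau=\tau_n:=T/(m+n)$ and
\[
b_n(t,x):=\tau^{-2}\sum_{k=1}^m\beta(t/\tau-k+1)\zeta_k(x).
\]
Let $y_*$ denote $y(\bm u)$ for $\bm u=0$. Then $y_*+b_n=y([\hat u_n,0])$, where
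\[
\hat u_n:=\partial_tb_n-\Delta b_n+g(y_*+b_n)-g(y_*).
\]
Only countably many level sets of $\hat u_n$ have positive measure. So there is a constant $c_n\in(0,1/n)$ such that $u_n:=\hat u_n+c_n\ne g(0)$ a.e. Then
\begin{equation}\label{p3}
y(\bm u_n)-y_*-b_n\to0\quad\text{in }C(\X).
\end{equation}
Let $[\eta_n,\theta_n]$ be the solution for $d_n$ and $\bm u_n$. By \eqref{b3} and \eqref{p3}, $\eta_n-b_n$ is bounded in $C(H)$.

\medskip\noindent\emph{Proof of \eqref{p1}.}
The case $k=0$ is given. Assume that $\theta_n((k-1)\tau)\to\vartheta:=\theta_0^{(k-1)}$. By \eqref{b1}, the middle third of $((k-1)\tau,k\tau)$ contains a time $s_n$ such that
\[
\int_\Omega\Bigl(|\nabla\theta_n|^2+\alpha(\eta_n)\bigl(f_\eps(\nabla\theta_n)-\eps\bigr)\Bigr)(s_n)\,dx\le C/\tau.
\]
Let $K\subset B_k$ be compact. By Chebyshev's inequality, $\eta_n(s_n)\ge c_K\tau^{-2}$ on $K$ outside a set of measure at most $C_K\tau^4$, with $c_K>0$. Since $\alpha(r)\ge c_*r$ and $f_\eps(\xi)-\eps\le|\xi|$,
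\[
\int_K\bigl(f_\eps(\nabla\theta_n(s_n))-\eps\bigr)dx\le C_K(\tau+\tau^{3/2}).
\]
Moreover, $|\xi|\le f_\eps(\xi)-\eps+\sqrt{2\eps(f_\eps(\xi)-\eps)}$. Hence $\nabla\theta_n(s_n)\to0$ in $L^1_{\rm loc}(B_k)$. As $B_k$ is connected, a subsequence of $\theta_n(s_n)$ converges in $L^1_{\rm loc}(B_k)$ to a constant.

During $((k-1)\tau,k\tau)$, the function $\eta_n$ is bounded in $L^2(\Omega\setminus B_k)$. So the error term in Lemma \ref{short}, with $G=B_k$, tends to zero for fixed $\chi$ and $\psi$. Take $0\le\chi\in C_c^\infty(\Omega\setminus\overline{B_k})$, and take $\psi\in C_c^\infty(\Omega)$ arbitrarily close to $\vartheta$ in $H$. We obtain $\theta_n(s_n)\to\vartheta$ in $L^2_{\rm loc}(\Omega\setminus\overline{B_k})$.

By \eqref{b2}, the functions $\theta_n(s_n)^2$ are uniformly integrable. Since $|\partial B_k|=0$, Vitali's theorem shows that the subsequence converges in $H$. Its limit $\vartheta_\infty$ lies in $P_{B_k}H$.

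Next we take $\chi=1$. The functions $\psi\in C_c^\infty(\Omega)$ that are constant on $B_k$ are dense in $P_{B_k}H$. Lemma \ref{short} therefore gives
\[
\|\vartheta_\infty-\psi\|_0\le\|\vartheta-\psi\|_0\quad\text{for all }\psi\in P_{B_k}H.
\]
Replace $\psi$ by $r\psi$, expand the squares, and let $r\to\pm\infty$. This shows that $\vartheta_\infty-\vartheta$ is orthogonal to $P_{B_k}H$. Thus $\vartheta_\infty=P_{B_k}\vartheta$, and the whole sequence $\theta_n(s_n)$ converges to this limit. One more use of Lemma \ref{short}, on $[s_n,k\tau]$ and with such $\psi$ close to $P_{B_k}\vartheta$, proves \eqref{p1}.

\medskip\noindent\emph{Proof of \eqref{p2}.}
Use Lemma \ref{short} on $[0,m\tau]$ with $G=B$, $\chi=1$, and $\psi\in C_c^\infty(\Omega\setminus\overline B)$ close to $\one_{\Omega\setminus B}\theta_0$. Together with \eqref{sob}, this gives
\[
\limsup_{n\to\infty}\max_{t\le m\tau}\|\theta_n(t)-\theta_0\|_0\le2\|\one_B\theta_0\|_0\le C_R|B|^\mu.
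\]
Now compare with the solution for $d$ and zero forcing, and let $\mathcal E_n$ be as in Lemma \ref{basic}. By the last estimate and \eqref{b3}, $\limsup_n\max_{[0,m\tau]}\mathcal E_n\le C_R|B|^{2\mu}$. On $[m\tau,T]$ we have $b_n=0$. So, by \eqref{p3}, the last term in \eqref{stab} has integral over $(m\tau,T)$ tending to zero. Gronwall's lemma, \eqref{p3} and the Lipschitz dependence on $d$ yield \eqref{p2}.
\end{proof}

\paragraph{Proof of Main Theorem 3 (III-A).}
Choose $\kappa$ with $C_R(2\kappa|\Omega|)^\mu<\delta/2$. Take the sets of Lemma \ref{sets} and the forcings $\bm u_n$ of Lemma \ref{pulse}. By \eqref{p2} and compactness,
\begin{equation}\label{f1}
\sup_{d\in\B_R}\dev_d(\bm u_n,0)\le\delta/2\quad\text{for all large }n.
\end{equation}
We claim that, for all large $n$ and all $d_1,d_2\in\B_R$,
\begin{equation}\label{f2}
\eta(d_1,\bm u_n)=\eta(d_2,\bm u_n)\quad\Longrightarrow\quad\dist(d_1,d_2)<\delta.
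\end{equation}

Otherwise, along a subsequence, there are data $d_{j,n}\to[\eta_{0,j},\theta_{0,j}]$ in $\B_R$, with $\dist(d_{1,n},d_{2,n})\ge\delta$, whose solutions $[\eta_n,\theta_{j,n}]$ have the same first component. The initial values of $\eta$ agree, so
\begin{equation}\label{f3}
\min_\pm|\theta_{0,1}\pm\theta_{0,2}|_H\ge\delta.
\end{equation}

By \eqref{eta}, $\eta_n\in L^2(0,T;H^2_{\rm loc}(\Omega))$. Hence $\partial_t\eta_n=\Delta\eta_n=0$ a.e.\ on $\{\eta_n=0\}$, and \eqref{eta} reduces there to $g(0)=u_n$. This set therefore has measure zero. Subtracting the two equations \eqref{eta} and using (A3), we find
\[
|\nabla\theta_{1,n}|=|\nabla\theta_{2,n}|\quad\text{a.e. in }Q.
\]
So the dissipation terms in \eqref{en} coincide for the two solutions, and
\[
\Bigl|\frac d{dt}\bigl(\|\theta_{1,n}\|_t^2-\|\theta_{2,n}\|_t^2\bigr)\Bigr|\le C.
\]
Integrate over $((k-1)\tau_n,k\tau_n)$ and let $n\to\infty$. By \eqref{p1}, $v_k(\theta_{0,1})=v_k(\theta_{0,2})$ for every $k$. In view of Lemma \ref{sets}, this contradicts \eqref{f3}. The claim is proved.

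Fix $\bm u=\bm u_n$ satisfying \eqref{f1} and \eqref{f2}. The function
\[
[d_1,d_2]\mapsto|\eta(d_1,\bm u)-\eta(d_2,\bm u)|_{C(H)}
\]
is continuous and positive on the compact set $\{\dist\ge\delta\}\subset\B_R\times\B_R$. It therefore exceeds some $\delta'\in(0,\delta/2)$ there. Main Theorem 2, applied to $\bm u$ with tolerance $\delta'$, provides the required $h$ and $\gamma$. \qed

\paragraph{Proof of Main Theorem 3 (III-B).}
Suppose that all outputs agree. Choose $R$ with $d_1,d_2\in\B_R$. By (III-A), $\dist(d_1,d_2)<\delta$ for every $\delta>0$. The converse follows from the symmetry $\theta\mapsto-\theta$ and uniqueness. \qed

\section{Appendix}

\paragraph{Proof of Lemma \ref{buc}.}
Take a ball $O$ centered on $\Gamma_0$ with $O\cap\Omega\subset G$ and $O\cap\Gamma\subset\Gamma_0$. Extend $w$ and $c$ by zero to $O\setminus\Omega$. Since the trace of $w$ vanishes on $I\times\Gamma_0$, the extension belongs to $L^2(I;H^1(O))$. For the same reason, the boundary term in the weak formulation vanishes for test functions in $C_c^\infty(I\times O)$.

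Thus $\pm\partial_tw-\Delta w+cw=0$ in $I\times(G\cup O)$, and $w=0$ on $I\times(O\setminus\overline\Omega)$. Proposition \ref{uc}\,(i) applies, after reversing time if necessary. \qed

\medskip
For $F\in L^2(Q)$ and $p_T\in\X$, let $p\in C(\X)\cap L^2(0,T;\W)$ be the weak solution of
\[
-\partial_tp+\A p+[cp,0]=[F,0],\qquad p(T)=p_T.
\]
Every solution of \eqref{lin} with $w_0=0$ satisfies
\begin{equation}\label{dual}
(w,F)_{L^2(Q)}+(w(T),p_T)_\X=(\bm u,p)_{\mathfrak X}.
\end{equation}

\paragraph{Proof of Lemma \ref{imp}.}
Take $c=0$. For $w=z_{s,q}$, the left-hand side of \eqref{dual} equals $([q,0],p(s))_\X$. If this vanishes for all $s$ and $q$, the interior component of $p$ is zero. Since $p(s)\in\W$ for a.e.\ $s$, we get $p=0$, and hence $F=0$ and $p_T=0$. So the pairs $[z_{s,q},z_{s,q}(T)]$ span a dense subspace of $L^2(Q)\times\X$, which proves (i).

Item (ii) follows from the compactness of $e^{-t\A}$ for $t>0$ and dominated convergence. The function in (iii) is the average of $z_{r,q}$ over $r\in(s,s+\tau)$, and $r\mapsto z_{r,q}$ is continuous for $\tn{\cdot}$. \qed

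\paragraph{Proof of Theorem \ref{runge}.}
Write $\tn w_Z:=|w|_{L^2(Q\setminus Z)}+|w(T)|_\X$.

\medskip\noindent\emph{Step 1: for each $\delta>0$, there is $h\in\U$ with $\tn{y(h)-y}_Z<\delta$.}
Let $\mathscr C$ be the closed ball of radius $|g'|_{L^\infty}$ in $L^\infty(Q)$. It is compact and metrizable in the weak-$*$ topology. For $c\in\mathscr C$, let $w(c,h)$ solve \eqref{lin} with $w_0=0$ and forcing $[-q,h]$.

Fix $c$. Suppose that $[F,p_T]\in L^2(Q\setminus Z)\times\X$ is orthogonal to the solutions with forcing $[0,h]$ for all $h\in\U$. Extend $F$ by zero. By \eqref{dual}, $p|_\Gamma=0$ on $\Sigma_0$, and Lemma \ref{buc} gives $p=0$ on $Z$. So $[F,p_T]$ is also orthogonal to the solution with forcing $[q,0]$. Consequently, there is $h$ with $\tn{w(c,h)}_Z<\delta$. By (Fact 2), the same $h$ works in a neighborhood of $c$ in $\mathscr C$.

Take a finite cover of $\mathscr C$ by such neighborhoods, with inputs $h^i$, and a subordinate continuous partition of unity $\pi_i$. Put $h(c):=\sum_i\pi_i(c)h^i$. Since $w(c,h)$ is affine in $h$,
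\[
\tn{w(c,h(c))}_Z<\delta\quad\text{for all }c\in\mathscr C.
\]
For $\xi\in L^2(Q)$, let $c_\xi:=\int_0^1g'(y+r\xi)\,dr\in\mathscr C$. By (Fact 1) and (Fact 2), the map $\xi\mapsto w(c_\xi,h(c_\xi))$ is continuous on $L^2(Q)$ and has relatively compact range. Schauder's theorem gives a fixed point $\xi$. Since $c_\xi\xi=g(y+\xi)-g(y)$, we have $y+\xi=y(h(c_\xi))$.

\medskip\noindent\emph{Step 2: divergence on $Z$.}
For $k\ge2$, choose $\chi_k\in C_c^\infty(Z)$ with $|Z\setminus\{\chi_k=1\}|\le1/k$. Then $Y_k:=y+k\chi_k$ equals $y([q_k,0])$, where
\[
q_k:=q+k(\partial_t-\Delta)\chi_k+g(Y_k)-g(y)
\]
vanishes outside $Z$. Apply Lemma \ref{geo}\,(ii) with $\kappa=1/k$. Weak convergence of forcings implies convergence of the solutions in $C(\X)$. So there is an admissible $G'\subset G$ such that
\[
|G'|\le2|G|/k,\qquad\tn{y([k\one_{G'}q_k,0])-Y_k}\le1/k.
\]
Step 1, applied to $Z':=I\times G'$ and the source $k\one_{G'}q_k$, gives $h_k\in\U$ with $\tn{y(h_k)-Y_k}_{Z'}\le2/k$.

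We have $Y_k=y$ outside $Z$ and at time $T$. Moreover, $Y_k\to+\infty$ in measure on $Z$, and $|Z'|\to0$. Both assertions follow. \qed

\end{document}
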